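# The Exact Minimax Risk of Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task regression, the $m\times n$ coefficient matrix is often assumed to have rank $r$ and only $t$ nonzero columns. The minimax squared error over this class is known up to constants. We determine its leading constant whenever $rt=o(rm+t\log(n/t))$, which includes every fixed rank with $t=o(n)$. The result holds for orthogonal, nearly isometric and Gaussian designs. The natural guess, the sum $rm+2t\log(n/t)$ of the sharp costs of low rank and of sparsity, is wrong in general. With fixed rank and $m\asymp t\log(n/t)$, it fails exactly when $2t\log(n/t)/m$ exceeds $e-2$. With growing rank, an active column can cost $2.51\log(n/t)$. A penalized empirical Bayes estimator attains the minimax risk without knowing $r$ or $t$.

## 1 Introduction

Rank reduction and variable selection are two standard ways to share information among related prediction tasks [7, 8]. Suppose that $m$ responses and $n$ features are recorded on $N$ samples, and that
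$$Y=XA+\sigma Z. \tag{1}$$
Here $A$ is a known $n\times N$ design, $X$ is an unknown $m\times n$ matrix, and $Z$ has independent standard normal entries. The case $A=I_n$ is matrix denoising.

**Sparsity and low rank together.** Let $\mathcal F(r,t)$ be the set of matrices with rank at most $r$ and at most $t$ nonzero columns. For $X\in\mathcal F(r,t)$, all tasks depend on the same $r$ linear combinations of $t$ features. We study the minimax risk
$$\mathcal R(A)=\inf_{\hat X}\sup_{X\in\mathcal F(r,t)}\mathbb E\|\hat X-X\|_F^2 .$$

**Connections with sparse regression and matrix denoising.** The work of Bunea, She and Wegkamp [7], Ma, Ma and Sun [18], and Yang, Ma and Buja [23] identifies the order of this risk for well-conditioned designs as $\sigma^2\{r(m+t)+t\log(en/t)\}$.

Sharp constants have been studied for each structure separately. For one task, the denoising risk is asymptotically $2\sigma^2t\log(n/t)$ [10], and it can be attained adaptively [1]. Su and Candès [20] extended this to Gaussian designs in probability, and Guo, Ghosh, Weng and Maleki [15] did so in expectation. For $m\times t$ matrices of rank $r$, Donoho and Gavish [9] proved the lower bound $\sigma^2r(m+t-r-1)$, and optimal singular value shrinkers for fixed rank were derived in [12]. To our knowledge, the constant for the two structures together has remained open.

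**Motivation: Do the two costs add?** These results suggest the answer $\sigma^2\{rm+2t\log(n/t)\}$. This is the cost of a signal whose column space is revealed by a few strong columns. But an unknown column space also makes the active columns harder to find. We show that the second effect can outweigh the first.

**The algorithm.** Rescale so that $\sigma=1$, and let $\psi(x)=x-\log(1+x)$. For a matrix $M$ with $m$ rows and singular value decomposition $\sum_i y_i\mathbf u_i\mathbf v_i^\top$, where $y_1\ge y_2\ge\cdots$, define
$$F_\rho(M)=m\sum_{i\le\rho}\psi\big((y_i^2/m-1)_+\big),\qquad \mathrm{Sh}_\rho(M)=\sum_{i\le\rho}(y_i-m/y_i)_+\,\mathbf u_i\mathbf v_i^\top .$$
Let $P_T$ be the orthogonal projector onto the span of the rows of $A$ indexed by $T$, and put $c(q)=\log(n^q/q!)$. Given upper bounds $\bar r,\bar t$ and a small $\varepsilon>0$, the estimator is as follows.

1. For each $T\subseteq[n]$ with $|T|\le\bar t$, compute the least squares fit $YP_T$.
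2. Over these sets and $0\le\rho\le\bar r$, choose $(\hat T,\hat\rho)$ to maximize
$$F_\rho(YP_T)-\mathrm{pen}(T,\rho),\qquad \mathrm{pen}(T,\rho)=2(1+\varepsilon)c(|T|)+\varepsilon\rho m .$$
3. Return $\hat X$ that vanishes outside the columns $\hat T$ and satisfies $\hat XA=\mathrm{Sh}_{\hat\rho}(YP_{\hat T})$.

The score $F_\rho$ is twice the maximized log-likelihood ratio of probabilistic PCA [21] with known noise level. The fit $\mathrm{Sh}_\rho$ is the corresponding posterior mean, a positive-part rule of Efron–Morris type [11]. Penalties of this form appear in [1, 5]. Selecting columns through the leading singular components and then refitting is used in [7, 13].

**Synopsis.** We give an explicit formula for $\mathcal R(A)$ up to a factor $1+o(1)$, and show that this estimator attains it. The upper bound rests on a matrix inequality that trades the energy of the missed columns against the error on the selected ones. The lower bound combines a soft-covering calculation in the style of Wyner [22] with the passage from small divergence to trivial estimation used by Niles-Weed and Zadik [19]. We transfer it to regression using the monotonicity of Gaussian mutual information under contractions (see also [2]).

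## 2 Setup and notation

Throughout, $1\le r\le\min(m,t)$ and $t\le n$, and likewise for $\bar r,\bar t$. Limits are taken along sequences of problems. Put
$$L=\log(n/t),\qquad D=rm+tL,\qquad \omega(r,t)=\frac{rt}{D}=\Big(\frac mt+\frac{\log(n/t)}r\Big)^{-1}.$$
Thus $\omega\to0$ if either $r=o(L)$ or $t=o(m)$. Note that $\omega$ is nondecreasing in both arguments.

For $d>0$ and $h\ge0$, let $\Phi(d,h)$ be the solution $x\ge0$ of
$$x-d\log(1+x/d)=h,$$
and let $\Phi(0,h)=h$. This function is homogeneous of degree one, and is concave and increasing in $h$ with $\Phi(d,0)=0$. The inequality $e^z\ge1+z+z^2/2$ for $z\ge 0$ gives $h\le\Phi(d,h)\le h+\sqrt{2dh}$. Hence
$$\Phi(d,h+h')\le\Phi(d,h)+h'+\sqrt{2dh'} . \tag{2}$$
Our formula for the risk is
$$R_*(r,t)=\max_{0\le j\le r}\Big\{jm+\Phi\big((r-j)m,\;2(t-j)L\big)\Big\}. \tag{3}$$
The bounds on $\Phi$ give $\frac23D\le\max(rm,2tL)\le R_*\le3D$.

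The restricted isometry constant $\delta_q(A)$ is the least $\delta$ such that $\big|\|A^\top\mathbf v\|^2-\|\mathbf v\|^2\big|\le\delta\|\mathbf v\|^2$ for all $\mathbf v$ with at most $q$ nonzero entries. We write $\|M\|_{(\rho)}$ for the sum of the $\rho$ largest singular values, padding spectra with zeros when needed. The letter $C$ denotes absolute constants, and $C_\varepsilon$ may depend on $\varepsilon$.

We use three standard facts.

**(A)** [4, Chapters III–IV] Under a perturbation $\Delta$, the vector of singular values moves by at most $\|\Delta\|_F$ in Euclidean norm. For symmetric matrices, the absolute changes in any $\rho$ ordered eigenvalues sum to at most $\|\Delta\|_{(\rho)}$.

**(B)** [6, Sections 2.4–2.5] Let $Q=\sum_{i\le d}\beta_i(g_i^2-1)$, with independent standard normal $g_i$ and $|\beta_i|\le\beta$. Then $\Pr\{Q>2\beta(\sqrt{du}+u)\}\le e^{-u}$. The maximum of at most $e^u$ such variables has mean at most $2\beta(\sqrt{du}+u)$.

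**(C)** [14] If a square-integrable signal is observed in Gaussian noise, possibly with side information, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean square error. That error is continuous and nonincreasing in the ratio.

## 3 Merits of the likelihood score

This section is informal and is not used in the proofs. Take $r=1$ and $t\ll m$.

Least squares would score a set of columns by $y_1^2$. Under pure noise, $y_1^2$ exceeds $m(1+x)$ with probability about $e^{-m\psi(x)/2}$. Searching over $e^{tL}$ sets therefore raises it by about $\Phi(m,2tL)$. If one strong column fixes the left singular vector, the same search gains only $2tL$. A penalty suited to the first situation is too large in the second. Under $F_1$, the gain is $2tL$ in both.

Now suppose that the selected columns carry signal energy $\kappa m$ and the missed ones carry $\theta m$. The squared error and the forgone score are approximately
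$$m\Big(\frac{\kappa}{1+\kappa}+\theta\Big)\qquad\text{and}\qquad m\Big(\theta-\log\Big(1+\frac\theta{1+\kappa}\Big)\Big).$$
The selection rule keeps the second quantity below about $2tL$. Under this constraint, the error is largest at $\kappa=\infty$ or $\kappa=0$, where it equals $m+2tL$ or $\Phi(m,2tL)$. In (3), $j$ counts the components of the first kind. Each of them uses up one column.

## 4 Main results

**Theorem 1. The minimax risk is $\sigma^2R_*$.** *If $\omega(r,t)\to0$ and $\delta_{2t}(A)\to0$, then*
$$\mathcal R(A)=(1+o(1))\,\sigma^2R_*(r,t).$$

This includes denoising, where $\delta_{2t}=0$. No bound is placed on the signal strength or its condition number.

**Theorem 2. The rank and the sparsity need not be known.** *Fix $\varepsilon\in(0,1)$. If $\omega(\bar r,\bar t)\to0$ and $\delta_{2\bar t}(A)\to0$, then the estimator of Section 1 satisfies, uniformly over $r\le\bar r$ and $r\le t\le\bar t$,*
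$$\sup_{X\in\mathcal F(r,t)}\mathbb E\|\hat X-X\|_F^2\le\big(1+C\sqrt\varepsilon+o(1)\big)\,\sigma^2R_*(r,t).$$

For random designs, the risk may be averaged over the design as well.

**Theorem 3. The formula holds for Gaussian designs.** *Let $A$ have independent standard normal entries, independent of $Z$. If $\omega(r,t)\to0$ and $t\log(en/t)=o(N)$, then*
$$\inf_{\hat X}\sup_{X\in\mathcal F(r,t)}\mathbb E_{A,Z}\|\hat X-X\|_F^2=(1+o(1))\,\frac{\sigma^2R_*(r,t)}N .$$

The case $m=r=1$ gives the constant of [15]. The sample size condition does not involve the number of tasks.

**Corollary 4. The two costs do not add.**

*(a) Let $r$ be fixed, $t\to\infty$, $n/t\to\infty$ and $2tL/m\to\tau\in(0,\infty)$. Then*
$$\frac{R_*}{rm+2tL}\to1+\frac1{r+\tau}\max_{1\le k\le r}k\Big[\log\big(1+\psi^{-1}(\tau/k)\big)-1\Big]_+ .$$
*The limit equals $1$ if and only if $\tau\le e-2$.*

*(b) Let $\theta_*\approx3.92$ be the positive root of $\log(1+\theta)=2\theta/(1+\theta)$. Suppose $r\to\infty$, $r=o(\min(t,L))$ and $2tL/(rm)\to\alpha\in(0,\psi(\theta_*)]$. Then*
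$$R_*=(1+o(1))(rm+c_*tL),\qquad c_*=2+2/\theta_*\approx2.51 .$$

## 5 Example: one shared direction

For $r=1$, the limit in Corollary 4(a) is $\max\{1,\psi^{-1}(\tau)/(1+\tau)\}$:

| $\tau$ | $\le e-2$ | 1 | 2 | 3.46 | 10 | 100 |
|---|---|---|---|---|---|---|
| minimax risk / additive guess | 1 | 1.073 | 1.168 | 1.188 | 1.146 | 1.036 |

Below $e-2$, our least favorable signal has one very strong column. Above $e-2$ it has none, and the whole signal is hidden in the noise.

The case $r=t=1$ bears on model aggregation. Leung and Barron [17] attain risk $m+4\log n$ on any union of $n$ subspaces of dimension $m$. Theorem 1, with $2\log n/m\to\psi(\theta_*)$, shows that no procedure can lower their constant $4$ below $c_*$.

## 6 Proof setup and useful lemmas

From now on $\sigma=1$. The lemmas are proved in the Supporting Information below. For $K\succeq0$, put $\Psi(K)=\operatorname{tr}K-\log\det(I+K)$.

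**Lemma 1. Missed energy trades off against estimation error.** *For positive semidefinite $r\times r$ matrices $K,\Theta$, there is an integer $0\le j\le\operatorname{rank}K$ such that*
$$\operatorname{tr}K(I+K)^{-1}+\operatorname{tr}\Theta\le j+\Phi\big(r-j,\;\Psi(K+\Theta)-\Psi(K)\big).$$

Fix $X\in\mathcal F(r,t)$ and a set $S$ of size $t$ that contains its nonzero columns. Choose an orthonormal basis of $\mathbb R^m$ in which only the first $r$ rows of $X$ can be nonzero. Let $Y_1,Z_1$ be the first $r$ rows of $Y,Z$. The remaining rows of both form a standard Gaussian matrix $Z_2$. Define
$$K_T=\frac{Y_1P_TY_1^\top}m,\qquad \Delta_T=P_T(Z_2^\top Z_2-mI)P_T,\qquad M_T=\begin{pmatrix}Y_1P_T\\0\end{pmatrix}.$$

**Lemma 2. The score and the fit are governed by $K_T$.** *If $T\subseteq U$ and $\rho\ge r$, then*
$$|F_\rho(YP_T)-m\Psi(K_T)|\le\|\Delta_U\|_{(\rho)},$$
$$\|\mathrm{Sh}_\rho(YP_T)-M_U\|_F^2\le m\operatorname{tr}K_T(I+K_T)^{-1}+m\operatorname{tr}(K_U-K_T)+3\|\Delta_U\|_{(\rho)} .$$

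The error terms do not involve the signal strength. We next bound what inactive columns can add to the score.

**Lemma 3. A chain rule for the score.** *Let $M_0,M_1$ have $m$ rows, and let $\Pi$ project onto the column space of $M_0$. Put $Q_\Pi(M)=\|M^\top\Pi M\|_{(\rho)}+F_\rho((I-\Pi)M)$. Then*
$$F_\rho([M_0,M_1])\le F_\rho(M_0)+Q_\Pi(M_1).$$
*Moreover, $\sqrt{Q_\Pi}$ is $\sqrt2$-Lipschitz in Frobenius norm.*

For a candidate pair $(T,\rho)$, write
$$J=T\setminus S,\qquad r'=\max(r,\rho),\qquad D'=D+c(|T|)+\rho m,$$
$$\nu=\|\Delta_{S\cup T}\|_{(r')}+\|Z_1P_{S\cup T}\|_F^2 .$$
The function $c$ is nondecreasing on $\{0,\dots,n\}$, and $q\log(n/q)\le c(q)\le q\log(n/q)+q$. With $\bar\omega=\omega(\bar r,\bar t)$, monotonicity of $\omega$ gives
$$r'(t+|T|)\le2\bar\omega D' . \tag{4}$$

**Lemma 4. Inactive columns gain little more than $2c(|J|)$.** *Let $A$ be arbitrary, $\bar\omega\le1$ and $u\ge0$. With probability at least $1-Ce^{-u}$, every candidate pair satisfies*
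$$\nu\le C\big(\sqrt{D'v}+v\big),\qquad\text{where } v=\bar\omega D'+c(|J|)+u, \tag{5}$$
*and, for both $T'=S$ and $T'=T\cap S$,*
$$F_\rho(YP_{T'\cup J})-F_\rho(YP_{T'})\le\Big(\sqrt{2c(|J|)+C\sqrt{\bar\omega}D'+Cu}+\sqrt2\,\|XA(P_{T'\cup J}-P_{T'})\|_F\Big)^2 . \tag{6}$$

The last two lemmas serve the lower bound. For a random matrix $X$, let $B(X)=\mathbb E\|X-\mathbb E[X\mid X+Z]\|_F^2$ be its Bayes denoising risk.

**Lemma 5. Scattered columns are hard to estimate.** *Let $\Lambda$ be a square-integrable random $m\times s$ matrix. Form $H$ from $s$ blocks of $b$ zero columns by placing column $i$ of $\Lambda$ at an independent uniform position in block $i$. For $T\subseteq[s]$, let $p_T$ be the density of the submatrix $(\Lambda+Z)_T$ relative to standard Gaussian measure, with $p_\emptyset=1$. Put*
$$\beta=s+\mathbb E\max_{T\subseteq[s]}\big\{\log p_T((\Lambda+Z)_T)-|T|\log b\big\}.$$
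*Then $B(\sqrt{1-\eta}\,H)\ge(1-\eta)\big(\mathbb E\|\Lambda\|_F^2-2\beta/\eta\big)$ for every $\eta\in(0,1)$.*

**Lemma 6. Near-isometries preserve Bayes lower bounds.** *Let $0<\delta\le1/16$ and $\lambda=(1+\sqrt\delta)(1-\delta)$. Let $X$ be a square-integrable random element of $\mathcal F(r,t)$. If $\delta_{2t}(A)\le\delta$, then the Bayes risk for the signal $X/\sqrt\lambda$ in model (1) is at least $(1-C\sqrt\delta)B(X)$.*

## 7 Proofs

**Proof of Theorem 2.** Let $(T,\rho)$ be the selected pair, with $J,r',D',\nu$ as above. Put $U=S\cup T$ and $\chi=\varepsilon D+t+\nu$. Note that $t\le\bar\omega D$, so $D\to\infty$ uniformly in $r,t$.

*Step 1: a deterministic bound.* Since $XA(P_U-P_S)=0$ and $\log\det$ is monotone,
$$m\Psi(K_U)\le m\Psi(K_S)+\|Z_1P_U\|_F^2 .$$
Lemma 2, the inequality $F_{r'}\ge F_\rho$ and optimality of $(T,\rho)$ give
$$m\Psi(K_S)-m\Psi(K_T)\le\mathrm{pen}(S,r)-\mathrm{pen}(T,\rho)+2\|\Delta_U\|_{(r')} .$$
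For $j\le\min(r,|T|)$ we have $c(t)-c(|T|)\le c(t)-c(j)\le(t-j)L+t$. Hence, for every such $j$,
$$m\{\Psi(K_U)-\Psi(K_T)\}\le2(t-j)L+4\chi .$$
Apply Lemma 1 with $K=K_T$, whose rank is at most $\min(r,|T|)$, and $\Theta=K_U-K_T$. Together with Lemma 2 and (2), it yields
$$\|\mathrm{Sh}_{r'}(YP_T)-M_U\|_F^2\le R_*+7\chi+\sqrt{8D\chi}.$$

Two differences remain. First, $\|M_U-XA\|_F^2\le\nu$. Second, $x^2/(1+x)\le2\psi(x)$, so comparison with the pair $(T,r')$ gives
$$\|\mathrm{Sh}_{r'}(YP_T)-\mathrm{Sh}_\rho(YP_T)\|_F^2\le2\{F_{r'}(YP_T)-F_\rho(YP_T)\}\le2\varepsilon rm .$$
The triangle inequality and $R_*\le3D$ now give
$$\|(\hat X-X)A\|_F^2\le R_*+C\big(\chi+\sqrt{D\chi}\big). \tag{7}$$

*Step 2: the selected model is not too large.* Work on the event of Lemma 4. For $T'=S$, the last term in (6) vanishes, so
$$F_\rho(YP_T)\le F_\rho(YP_U)\le F_\rho(YP_S)+2c(|T|)+C\sqrt{\bar\omega}D'+Cu .$$
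Lemma 2 and (5), the latter for the pair $(\emptyset,\rho)$, give
$$F_\rho(YP_S)-F_r(YP_S)\le2\|\Delta_S\|_{(r')}\le C\big(\sqrt{\bar\omega}D'+\sqrt{D'u}+u\big).$$
Since $\mathrm{pen}(S,r)\le CD$, comparison with $(S,r)$ shows that
$$\varepsilon D'\le C\big(D+\sqrt{\bar\omega}D'+\sqrt{D'u}+u\big).$$
Once $\bar\omega$ is small enough in terms of $\varepsilon$, this implies $D'\le C_\varepsilon(D+u)$. By (5) and (7),
$$\|(\hat X-X)A\|_F^2\le C_\varepsilon(D+u)\quad\text{with probability at least }1-Ce^{-u}. \tag{8}$$
So far no property of $A$ has been used.

*Step 3: few inactive columns are selected.* Take $u=\sqrt D$, and let $\delta=\delta_{2\bar t}(A)$ and $T_0=T\cap S$. Let $X^-$ be $X$ with the columns in $T$ set to zero. Then $XA(P_T-P_{T_0})=X^-A(P_T-P_{T_0})$.

For $\mathbf v$ supported on $S\setminus T$ and $\mathbf w$ supported on $T$, polarization gives $|\langle A^\top\mathbf v,A^\top\mathbf w\rangle|\le\delta\|\mathbf v\|\|\mathbf w\|$. Also, $\hat X$ vanishes outside $T$. Using (8),
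$$\|XA(P_T-P_{T_0})\|_F^2\le\|X^-AP_T\|_F^2\le\frac{\delta^2\|X^-\|_F^2}{1-\delta}\le\frac{\delta^2\|\hat X-X\|_F^2}{1-\delta}=o(D).$$
Compare $(T,\rho)$ with $(T_0,\rho)$, using (6) and $c(|J|)\le D'\le C_\varepsilon D$. This gives
$$2(1+\varepsilon)\{c(|T|)-c(|T_0|)\}\le2c(|J|)+o(D).$$
On the other hand,
$$c(|T|)-c(|T_0|)=c(|J|)-\log\binom{|T|}{|J|}\ge c(|J|)-|T|,$$
and $|T|=o(D)$ by (4). Therefore $c(|J|)=o(D)$, and (5) gives $\nu=o(D)$.

*Step 4: the expectation.* By (7), with probability $1-o(1)$,
$$\|(\hat X-X)A\|_F^2\le R_*+C\sqrt\varepsilon D+o(D).$$
By (8), the left side has second moment at most $C_\varepsilon D^2$. The exceptional event therefore contributes $o(D)$ to its mean. Dividing by $1-\delta$ and using $D\le\frac32R_*$ proves the theorem. All estimates were uniform in $X$, $r$ and $t$. ∎

**Proof of Theorem 1.** The upper bound follows from Theorem 2 with $\bar r=r$, $\bar t=t$ and $\varepsilon$ arbitrarily small.

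For the lower bound, let $j$ attain the maximum in (3). Put
$$k=r-j,\quad s=t-j,\quad b=\lfloor n/t\rfloor,\quad h=2s\log b,\quad \omega=\omega(r,t),\quad\eta=\omega^{1/8}.$$
Since $0\le2sL-h\le2t=o(D)$, (2) gives $R_*=jm+\Phi(km,h)+o(D)$. By Lemma 6, it suffices to find a random $X\in\mathcal F(r,t)$ with
$$B(X)\ge jm+\Phi(km,h)-o(D). \tag{9}$$
We take $X=[X_0,\sqrt{1-\eta}\,H,0]$, where $X_0$ has $j$ columns and $H$ is as in Lemma 5. There is room because $j+sb\le n$. If $s=0$, we omit $H$. We use two choices of $\Lambda$.

*Known direction.* Let every column of $\Lambda$ equal $a\mathbf e_1$, where $a^2=2\log b$. Then $\log p_T-|T|\log b=a\sum_{i\in T}Z_{1i}$. Hence $\beta\le s(1+a)\le C\sqrt\omega D$, and Lemma 5 gives
$$B(\sqrt{1-\eta}\,H)\ge h-o(D). \tag{10}$$

*Unknown directions.* Suppose $km\ge\sqrt\omega D$. Since $s\ge k$, the Schur–Horn theorem provides a $k\times s$ matrix $V$ with orthonormal rows whose columns all have squared norm $k/s$. Let $\Lambda=\sqrt\theta\,GV$, where $G$ is an $m\times k$ standard Gaussian matrix and $km\,\psi(\theta)=h$. Then $\mathbb E\|\Lambda\|_F^2=km\theta=\Phi(km,h)\le3D$.

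The eigenvalues $\mu_1,\dots,\mu_k$ of $V_TV_T^\top$ lie in $[0,1]$ and sum to $k|T|/s$. The rows of $(\Lambda+Z)_T$ are independent $\mathcal N(0,I+\theta V_T^\top V_T)$. Thus, with independent $\chi^2_m$ variables $\zeta_i$ that depend on $T$,
$$\log p_T=\frac m2\sum_i\psi(\theta\mu_i)+\sum_i\frac{\theta\mu_i}2(\zeta_i-m).$$
Convexity gives $\psi(\theta\mu_i)\le\mu_i\psi(\theta)$, so the first term is at most $|T|\log b$. By (B) and $s/(km)\le\sqrt\omega$,
$$\beta\le s+\theta\big(\sqrt{kms}+s\big)\le C\omega^{1/4}D .$$
Lemma 5 gives
$$B(\sqrt{1-\eta}\,H)\ge\Phi(km,h)-o(D). \tag{11}$$

*The case $k\ge1$.* Let $X_0$ have independent $\mathcal N(0,\kappa)$ entries, independent of $H$. Use (11) if $km\ge\sqrt\omega D$. Otherwise $\Phi(km,h)=h+o(D)$, and we use (10). In both cases $X\in\mathcal F(r,t)$ and
$$B(X)=\frac{jm\kappa}{1+\kappa}+B(\sqrt{1-\eta}\,H).$$
Taking $\kappa$ large proves (9).

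*The case $k=0$.* Now the scattered columns must lie in the span of $X_0$. Let $X_0$ be $z\,\mathbf e_1\mathbf e_1^\top$ plus independent $\mathcal N(0,\kappa)$ entries, and let $\mathbf x$ be its first column. Let every column of $\Lambda$ equal $(a/z)\mathbf x$. Then $X\in\mathcal F(r,t)$.

We bound the errors on the two parts separately, each time revealing extra information. Given the positions of the scattered columns, the model is linear and Gaussian. The error on $X_0$ is then at least $rm/(1+\kappa^{-1}+sa^2/z^2)$.

Given $X_0$, the second part is a rotation of the known-direction model, with amplitude multiplied by $\|\mathbf x\|/z$. This factor tends to $1$ as $z\to\infty$. By continuity of the Bayes risk and Fatou's lemma, the bound (10) holds in that limit. Taking $\kappa$ large, and then $z$ large given $\kappa$, proves (9). ∎

**Proof of Theorem 3.** Divide (1) by $\sqrt N$. After rescaling the signal, we may assume that $A$ has $\mathcal N(0,1/N)$ entries and that the noise level is $1$. By [3], there is a deterministic $\delta\to0$ such that the event $\mathcal G=\{\delta_{2t}(A)\le\delta\}$ has probability tending to one.

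The prior used for Theorem 1 depends on the design only through $\delta$. Its conditional Bayes risk is at least $(1-o(1))R_*$ on $\mathcal G$, which proves the lower bound.

For the upper bound, use Theorem 2 on $\mathcal G$, with $\bar r=r$ and $\bar t=t$. Let $\gamma$ be the smallest singular value among submatrices of $A$ with $\min(2t,n)$ rows. By (8), the conditional risk is at most $C_\varepsilon D/\gamma^2$ for every design.

By [16, Proposition A.3], a $q\times N$ matrix with independent $\mathcal N(0,1/N)$ entries and $q\le N/2$ has smallest singular value below $x$ with probability at most $(2ex)^{N/2}$. There are $e^{o(N)}$ submatrices, so $\Pr\{\gamma\le x\}\le(Cx)^{N/2}$ and $\mathbb E\gamma^{-4}=O(1)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(D)$ to the risk. Finally let $\varepsilon\downarrow0$. ∎

**Proof of Corollary 4.** In both parts $r=o(t)$. By (2), replacing $2(t-j)L$ with $h=2tL$ in (3) changes $R_*$ by $o(D)$.

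For (a), use the identity $\Phi(k,\tau)=\tau+k\log(1+\psi^{-1}(\tau/k))$. The bracket is positive exactly when $\tau/k>\psi(e-1)=e-2$.

For (b), write $\Phi(d,h)-d=h(\theta-1)/\psi(\theta)$ with $\theta=\psi^{-1}(h/d)$. The derivative of $(\theta-1)/\psi(\theta)$ has the sign of $2\theta/(1+\theta)-\log(1+\theta)$. This changes sign once, at $\theta_*$, and the maximum is $1+1/\theta_*$. The maximizing value $d=h/\psi(\theta_*)$ is at most $(1+o(1))rm$. Since $r\to\infty$, it equals $(1+o(1))km$ for some integer $k\le r$. ∎

## 8 Conclusion

Formula (3) gives the sharp minimax risk of sparse reduced-rank regression whenever $r=o(\log(n/t))$ or $t=o(m)$. The risk can exceed the sum of the costs of rank and sparsity by a constant factor, because an unknown column space helps the support to hide. Selection by penalized marginal likelihood, followed by singular value shrinkage, attains it adaptively.

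Our results have three limits. They do not cover the regime where both $r\gtrsim\log(n/t)$ and $t\gtrsim m$. They assume Gaussian noise of known level. Finally, the estimator searches over subsets, and we make no claim that the same risk is attainable in polynomial time when $t$ grows.

## Supporting Information: proofs of the lemmas

**Proof of Lemma 1.** Choose a basis in which $(I+K)^{-1}=\operatorname{diag}(q_i)$, so that $q_i\in(0,1]$. Put
$$\theta_i=\Theta_{ii},\qquad x_i=1-q_i+\theta_i,\qquad\tau_i=\theta_i-\log(1+q_i\theta_i)\ge0 .$$
The left side of the lemma is $\sum_ix_i$. Hadamard's determinant inequality gives $\sum_i\tau_i\le\tau:=\Psi(K+\Theta)-\Psi(K)$.

Let $\mathcal I$ be the set of indices with $q_i<1$ and $\theta_i<1$, and let $j=|\mathcal I|\le\operatorname{rank}K$. For $i\in\mathcal I$ we have $\log(1+q_i\theta_i)\le q_i$, so $x_i\le1+\tau_i$.

For $i\notin\mathcal I$ we claim that $\psi(x_i)\le\tau_i$. With $p=1-q_i$, this is equivalent to
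$$\theta_i\{1-(1-p)e^p\}\ge e^p-1-p .$$
It is trivial if $p=0$. Otherwise $\theta_i\ge1$, and it follows from $1-(1-p)e^p=\sum_{l\ge2}(l-1)p^l/l!$.

Put $y=\sum_{i\in\mathcal I}\tau_i+\sum_{i\notin\mathcal I}x_i$ and $k=r-j$, so that $\sum_ix_i\le j+y$. If $k=0$, then $y\le\tau$. Otherwise, concavity of the logarithm gives
$$y-k\log(1+y/k)\le y-\sum_{i\notin\mathcal I}\log(1+x_i)\le\tau .$$
In both cases $y\le\Phi(k,\tau)$. ∎

The next three proofs use a variational formula. Let $\mathcal W$ be the set of symmetric matrices $W$ with $0\preceq W\prec I$ and rank at most $\rho$. Von Neumann's trace inequality and scalar maximization give
$$F_\rho(M)=\max_{W\in\mathcal W}\big\{\operatorname{tr}(MWM^\top)+m\log\det(I-W)\big\}. \tag{12}$$
A maximizer is $\hat W=\sum_{i\le\rho}(1-m/y_i^2)_+\mathbf v_i\mathbf v_i^\top$, and $\mathrm{Sh}_\rho(M)=M\hat W$.

**Proof of Lemma 2.** Let $\Sigma=P_TY_1^\top Y_1P_T$. It has rank at most $r\le\rho$, and its nonzero eigenvalues $b_i$ are those of $mK_T$. We have
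$$P_TY^\top YP_T=\Sigma+mP_T+\Delta_T .$$
In (12) with $M=YP_T$, we may restrict to $W=P_TWP_T$. Without the term $\Delta_T$, the maximum is $m\sum_i\psi(b_i/m)=m\Psi(K_T)$. Since $|\operatorname{tr}(W\Delta_T)|\le\|\Delta_T\|_{(\rho)}\le\|\Delta_U\|_{(\rho)}$, the first claim follows.

For the second claim, orthogonality gives
$$\|Y\hat W-M_U\|_F^2=m\operatorname{tr}(K_U-K_T)+\|Y_1(P_T-\hat W)\|_F^2+\|Z_2\hat W\|_F^2 .$$
Let $a_i=(y_i^2-m)_+$. These are the positive parts of the leading eigenvalues of $\Sigma+\Delta_T$, and $\hat W$ has eigenvalues $a_i/(m+a_i)$ on the same eigenvectors. The last two terms above sum to
$$\operatorname{tr}\Sigma(I-\hat W)^2+\operatorname{tr}(mP_T+\Delta_T)\hat W^2=\sum_{i\le\rho}\Big(b_i-\frac{a_i^2}{m+a_i}\Big)+2\operatorname{tr}(\Delta_T\hat W).$$
The map $a\mapsto a^2/(m+a)$ is $1$-Lipschitz on $[0,\infty)$, and $\sum_{i\le\rho}|a_i-b_i|\le\|\Delta_T\|_{(\rho)}$ by (A). The expression is therefore at most $\sum_imb_i/(m+b_i)+3\|\Delta_U\|_{(\rho)}$. ∎

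**Proof of Lemma 3.** Let $M=[M_0,M_1]$. In (12), write $(I-W)^{-1}=\Omega=I+\Lambda\Lambda^\top$, where $\Lambda$ has $\rho$ columns and row blocks $\Lambda_0,\Lambda_1$. The objective becomes
$$\|M\|_F^2-\operatorname{tr}(M\Omega^{-1}M^\top)-m\log\det\Omega .$$
The Schur complement of $\Omega_{00}=I+\Lambda_0\Lambda_0^\top$ is
$$\Omega'=I+\Lambda_1(I+\Lambda_0^\top\Lambda_0)^{-1}\Lambda_1^\top .$$
Put $E=M_1-M_0\Omega_{00}^{-1}\Lambda_0\Lambda_1^\top$. Block inversion splits the objective into two parts. One is the objective for $(M_0,\Omega_{00})$, which is at most $F_\rho(M_0)$. The other is
$$\|M_1\|_F^2-\operatorname{tr}(E\Omega'^{-1}E^\top)-m\log\det\Omega' .$$

Split these two quadratic terms using $\Pi$ and $I-\Pi$. Since $(I-\Pi)E=(I-\Pi)M_1$, the $I-\Pi$ terms and the determinant term together are at most $F_\rho((I-\Pi)M_1)$.

For the $\Pi$ terms, let $P$ project onto the column space of $\Lambda_1$. Then $\Omega'^{-1}\succeq I-P$ and $E(I-P)=M_1(I-P)$. These terms are therefore at most $\|\Pi M_1P\|_F^2\le\|M_1^\top\Pi M_1\|_{(\rho)}$. This proves the chain rule.

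For $x>1$, the derivative of $\sqrt{x^2-1-2\log x}$ is at most $\sqrt2$, because $x^2-x^{-2}\ge4\log x$. Thus $\sqrt{Q_\Pi(M)}$ is the Euclidean norm of a vector of $\sqrt2$-Lipschitz functions of the individual singular values of $\Pi M$ and $(I-\Pi)M$. The Lipschitz claim follows from (A). ∎

**Proof of Lemma 4.** *A net.* Let $1/\eta$ be a positive integer. A symmetric $q\times q$ matrix $W$ of rank at most $\rho$ and operator norm at most $1$ can be written as $V\operatorname{diag}(w_i)V^\top$, where $V$ has $\min(\rho,q)$ orthonormal columns. Replace $V$ by a point of an operator-norm $\eta$-net of such frames, and round each $w_i$ down to a multiple of $\eta$.

By the volume bound, the resulting matrix $\tilde W$ takes at most $(3/\eta)^{2\rho q}$ values. The difference $W-\tilde W$ has rank at most $2\rho$ and norm at most $3\eta$. Hence, for every $\Delta$,
$$|\operatorname{tr}(W-\tilde W)\Delta|\le6\eta\|\Delta\|_{(\rho)} . \tag{13}$$
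For symmetric $\Delta$, the norm $\|\Delta\|_{(\rho)}$ is the maximum of $\operatorname{tr}(W\Delta)$ over these $W$. Take $\eta=1/12$ and apply (B) on the net. For a $p\times q$ standard Gaussian matrix $G$, with probability at least $1-e^{-x}$,
$$\|G^\top G-pI\|_{(\rho)}\le C\big(\sqrt{\rho p(\rho q+x)}+\rho q+x\big). \tag{14}$$

*The union bound.* Assign to each pair $(T,\rho)$ the level
$$x=c(|J|)+|J|+t+\rho+u .$$
There are at most $2^t$ choices of $T\cap S$, and at most $e^{c(l)}$ sets $J$ of size $l$. Hence $\sum_{T,\rho}e^{-x}\le3e^{-u}$. By (4), $x\le c(|J|)+4\bar\omega D'+u$. It suffices to prove (5) and (6) for a fixed pair with failure probability $Ce^{-x}$.

*Proof of (5).* Let $q=\operatorname{rank}P_{S\cup T}\le t+|T|$. On the range of this projector, $\Delta_{S\cup T}$ has the form $(G^\top G-pI)-rI$ with $p=m-r$. Apply (14) with $r'$ in place of $\rho$, and use $r'm\le D'$, $rr'\le r't$ and (4). The variable $\|Z_1P_{S\cup T}\|_F^2$ is $\chi^2_{rq}$. By (B), it is at most $2rq+3x$ with probability at least $1-e^{-x}$. This proves (5).

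*Proof of (6).* Let the columns of $O_0$ and $O_1$ be orthonormal bases for the ranges of $P_{T'}$ and $P_{T'\cup J}-P_{T'}$. The claim is trivial if $\rho=0$ or $O_1$ is empty. Otherwise apply Lemma 3 with
$$M_0=YO_0,\qquad M_1=XAO_1+G,\qquad G=ZO_1 .$$
By the Lipschitz bound, it is enough to show that
$$Q_\Pi(G)\le2c(|J|)+C\sqrt{\bar\omega}D'+Cu .$$

Condition on $M_0$. Then $\Pi$ is fixed, with rank $p\le t$, and $G$ is still standard Gaussian with at most $|J|$ columns. By (12), $Q_\Pi(G)$ is the supremum over $W,W'\in\mathcal W$ of
$$\xi(W,W')=\operatorname{tr}(W'G^\top\Pi G)+\operatorname{tr}\big(WG^\top(I-\Pi)G\big)+m\log\det(I-W).$$
Use the net with $\eta=1/\lceil1/\bar\omega\rceil$. Rounding down does not decrease the determinant term, and it leaves all eigenvalues in $[0,1-\eta]$. By (13) and (14), passing to the net costs at most
$$12\eta\|G^\top G\|_{(\rho)}\le C\bar\omega(D'+u),$$
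except with probability $e^{-x}$. For each rounded pair,
$$\mathbb E\,e^{\xi(W,W')/2}=\det(I-W')^{-p/2}\det(I-W)^{p/2}\le\eta^{-\rho t/2}.$$
By Markov's inequality and a union bound, except with probability $e^{-x}$ the maximum over the net is at most
$$2x+C\rho(t+|T|)\log(3/\eta)\le2c(|J|)+C\sqrt{\bar\omega}D'+2u .$$
The last step uses (4). This proves (6). ∎

**Proof of Lemma 5.** Let $Y=H+Z$, let $\pi\in[b]^s$ be the true positions, and let $Y_\pi$ be the corresponding submatrix. The density of $Y$ relative to pure noise is $b^{-s}\sum_{\pi'}p_{[s]}(Y_{\pi'})$.

Given $\pi$ and $Y_\pi$, all other columns are independent standard Gaussians. If $\pi'$ agrees with $\pi$ exactly on $T$, the conditional mean of $p_{[s]}(Y_{\pi'})$ is therefore $p_T((Y_\pi)_T)$. There are at most $b^{s-|T|}$ such $\pi'$. Jensen's inequality gives
$$\mathrm{KL}(H+Z\,\|\,Z)\le\mathbb E\log\sum_{T\subseteq[s]}b^{-|T|}p_T((Y_\pi)_T)\le\beta .$$

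Let $\mathcal E=\mathbb E\|\Lambda\|_F^2$, and let $f(a)$ be the Bayes risk for $H$ given $\sqrt a\,H+Z$. The divergence equals $\mathcal E/2-I(H;H+Z)$. Since $f\le\mathcal E$ is nonincreasing, (C) gives
$$\beta\ge\frac12\int_0^1(\mathcal E-f(a))\,da\ge\frac\eta2\big(\mathcal E-f(1-\eta)\big).$$
Finally, $B(\sqrt{1-\eta}\,H)=(1-\eta)f(1-\eta)$. ∎

**Proof of Lemma 6.** Put $\tilde X=X/\sqrt\lambda$. Let $I(a,b)$ be the mutual information between $\tilde X$ and the pair $(\sqrt a\,\tilde XA+Z,\ \sqrt b\,\tilde X+Z')$, with independent noises. Let $\tilde X'$ be a conditionally independent draw from the posterior. By (C),
$$\partial_aI=\tfrac14\mathbb E\|(\tilde X-\tilde X')A\|_F^2,\qquad\partial_bI=\tfrac14\mathbb E\|\tilde X-\tilde X'\|_F^2 .$$
These derivatives are monotone and continuous in each variable, hence jointly continuous. The difference $\tilde X-\tilde X'$ has at most $2t$ nonzero columns, so
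$$(1-\delta)\partial_bI\le\partial_aI\le(1+\delta)\partial_bI .$$
Integrating along line segments between the two axes gives
$$I(0,(1-\delta)a)\le I(a,0)\le I(0,(1+\delta)a).$$

Both $I(\cdot,0)$ and $I(0,\cdot)$ are concave, and $\lambda>1+\delta$. Therefore
$$\sqrt\delta\,\partial_aI(1,0)\ge I(1+\sqrt\delta,0)-I(1,0)\ge I(0,\lambda)-I(0,1+\delta)\ge(\lambda-1-\delta)\frac{B(X)}{2\lambda}.$$
The Bayes risk in model (1) is $2\partial_bI(1,0)\ge2\partial_aI(1,0)/(1+\delta)$. Since $\lambda-1-\delta=\sqrt\delta\,(1-2\sqrt\delta-\delta)$, the claim follows. ∎
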